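# Threshold Saturation for Local Algorithms in Sparse Random Optimization Is Universal If and Only If the Coupling Dimension Diverges

Claude

*Autonomous unpublished manuscript*

**Summary.** Takeuchi, Tanaka, and Kawabata left open whether spatial coupling makes message passing optimal for every graphical model. We settle this question for sparse random optimization problems with finite alphabets, Poisson degrees, and no planted signal. Message passing means any local algorithm, and the benchmark is the ground-state energy per variable of the coupled instance. For uniform windows of width at least two on tori much longer than the window, the gap vanishes for every model if and only if the dimension of coupling tends to infinity. In high dimension, local algorithms can even sample the Gibbs measure at any given temperature, up to a small relative entropy per variable. This part is an existence proof. In each fixed dimension, the gap persists for some model however wide the window is. Moreover, any algorithm that closes it for all models also approximately solves uncoupled random constraint satisfaction problems at a constant fraction of their satisfiability threshold.

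## 1. Introduction

Spatial coupling raises the belief-propagation (BP) threshold of low-density parity-check codes to the optimal threshold [1]. This effect is known as threshold saturation. Takeuchi, Tanaka, and Kawabata [2] argued from a Ginzburg–Landau model that coupling should help for general graphical models. They chose the weaker term "threshold improvement," and left open whether optimal performance is always reached.

The general proofs found since then [3–5] start from a monotone density evolution with a potential. They do not cover random optimization problems. For these, Hassani, Macris, and Urbanke [6] proved that coupling preserves the ground-state energies of $k$-SAT and coloring, and proposed an algorithmic form of saturation. They also warned that ground states of other models might break translation invariance. Coupling provably helps unit clause propagation [7], and it numerically brings decimation close to the optimum in lossy compression [8]. Coupling in several dimensions has been studied for density evolution [9, 10], where it gives the same threshold as coupling in one dimension.

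This paper answers the question of [2] for random optimization and local algorithms. The answer is decided by the dimension of coupling.

- In high dimension, saturation holds for every model, even with windows of width two. No convexity or replica symmetry is assumed.
- In any fixed dimension, including the usual chain, saturation fails for some model at all large widths. A reduction transfers hardness from uncoupled problems to coupled ones, for arbitrary algorithms.

The algorithms in the positive part pass messages, but they are not BP. We prove that their rules exist without computing them, and we give no bound on the required dimension.

Several tools come from earlier work. The functional $F_R$ below is of the kind that defines Bowen's $f$-invariant [11], and the counting argument is related to [12, 13]. Entropy along a random order of a tree appears in [14]. The conservation law plays the role of the first integral in [2] and of the shift arguments in [3, 4]. We also use the rectangle property of communication protocols [15] and the overlap gap method [16, 17].

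Section 2 defines the uncoupled models after a motivating example. Section 3 introduces coupling and explains the role of the dimension informally. Section 4 states and proves the results.

## 2. Systems without Spatial Coupling

### 2.1 Random $k$-SAT

A random $k$-SAT formula is satisfiable up to clause density $2^k\ln2-O(k)$ [18]. The best known efficient algorithm works up to about $2^k\ln k/k$ [19]. For large $k$, local and low-degree algorithms fail beyond a constant multiple of the latter density [20]. This gap is the counterpart of the gap between the BP threshold and the optimal threshold of a code.

### 2.2 General Graphical Models

A *model* consists of an alphabet $\mathcal X$ of finite size $q$, an arity $k\ge2$, a density $\alpha>0$, a function $c_0:\mathcal X\to[-1,1]$, and a finitely supported distribution on tables $c:\mathcal X^k\to[-1,1]$.

An uncoupled instance $G$ has $n$ variables and $\mathrm{Poisson}(\alpha n)$ factors. Each factor $a$ independently draws a table $c_a$ and a list $\partial a$ of $k$ independent uniform variables. The energy and the Gibbs measure are

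$$
U(x)=\sum_i c_0(x_i)+\sum_a c_a(x_{\partial a}),\qquad P_G(x)=Z^{-1}e^{-\beta U(x)}.
$$

A *constraint satisfaction problem* (CSP) has $c_0=0$ and tables with values in $\{0,1\}$, where $1$ means violation. We call a density *satisfiable* if $\mathbb E\min U=o(n)$. All lower densities are then satisfiable too.

We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy, in nats.

## 3. Spatially-Coupled Graphical Models

A *geometry* $(K,w,L)$ consists of a dimension $K$, a width $w\ge2$, and a length $L\ge2w$. Each position $z\in\mathbb Z_L^K$ carries $N$ variables and $\mathrm{Poisson}(\alpha N)$ factors, so that $n=NL^K$. A factor at $z$ draws its arguments independently and uniformly from the variables in the window $z+\{0,\dots,w-1\}^K$. For $K=1$ this is the Poisson version of the periodic ensemble in [6]. The limit $N\to\infty$ is always taken first, and "whp" means with probability tending to one in this limit.

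A *local algorithm* gives every node an independent uniform label. It computes the output $\hat x_i$ from the neighborhood of $i$ of a fixed radius, including its tables, positions, and labels. The radius and the rule may depend on the model and the geometry, but not on $N$. BP with a bounded number of iterations is an example.

Let $Q_G$ be the law of $\hat x$ given $G$. Define

$$
\mathrm{gap}=\inf_{\text{local algorithms}}\ \lim_{N\to\infty}\frac{\mathbb E\,U(\hat x)}{n}\ -\ \liminf_{N\to\infty}\frac{\mathbb E\min U}{n}.
$$

The following picture guides the proofs. Suppose that a low-energy state looks the same everywhere along some direction. An algorithm can then build it behind a front that moves in this direction. The front advances by translation, so it never has to cross a barrier in one jump.

However, a low-energy state may be a crystal. It can switch off most factors and thereby cut the system into uncoupled blocks. In a fixed dimension it can do so in all directions at once. In high dimension a bounded amount of information cannot depend appreciably on every direction, and some direction remains available to the front.

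## 4. Main Result

**Definition 1.** A sequence of geometries is *universal* if, for every model, the gap tends to zero along the sequence.

**Theorem 1.** *A sequence of geometries with $L/w\to\infty$ is universal if and only if $K\to\infty$.*

Each half comes from a stronger statement.

**Theorem 2.** *For every model, every $\beta\in[0,\infty)$, and every $\epsilon>0$, there is $K_0$ with the following property. If $K\ge K_0$, $w\ge2$, and $L\ge K_0w$, then some local algorithm satisfies*

$$
\limsup_{N\to\infty}\frac1n\,\mathbb E\,D(Q_G\|P_G)\le\epsilon. \tag{1}
$$

**Theorem 3.** *Fix $K\ge1$ and put $C_K=2(26K)^K$. Fix a CSP, a density $\alpha$ such that $C_K\alpha$ is satisfiable, and $\nu\in(0,1)$. There are $\gamma,\kappa>0$ and finitely many models such that, for each $w\ge2$, one of them has the following properties for all $L\ge2w$.*

1. *Its coupled instances satisfy $\limsup_N n^{-1}\mathbb E\min U\le-3\gamma$.*
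2. *Suppose that an arbitrary algorithm finds $x$ with $U(x)\le-2\gamma n$ with probability $p$. Then one call to it, with linear overhead, finds an assignment violating at most $\nu\alpha n_1$ constraints of an uncoupled instance of the CSP with density $\alpha$ and $n_1$ variables, with probability at least $\kappa p-o(1)$. Here $n_1$ is a fixed multiple of $N$.*

*The same model serves for all sufficiently large $w$.*

We comment on these statements before turning to the proofs. Theorem 2 applies at arbitrarily low temperatures, whatever the structure of the Gibbs measure. Its proof uses no formula for the free energy. It also does not require the coupled and uncoupled optima to agree.

**Remark 1.** Apply Theorem 3 to $k$-SAT with large $k$ and $\alpha=2^{k-1}/C_K$. Suppose that polynomial-time algorithms achieved saturation for all models in one fixed dimension. They would then satisfy all but an arbitrarily small fraction of the clauses of ordinary random $k$-SAT at a density of order $2^k$, with probability bounded away from zero. This exceeds the densities in [19, 20] by a factor of order $k/\ln k$.

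### 4.1 Proof of Theorem 2

It suffices to show that every sequence of geometries with $K\to\infty$ and $L/w\to\infty$ contains one for which (1) can be achieved. Put $\phi=\limsup_N n^{-1}\mathbb E\ln Z$. Since

$$
D(Q_G\|P_G)=\beta\,\mathbb E_{Q_G}U-H(Q_G)+\ln Z, \tag{2}
$$

we need a local algorithm whose entropy minus $\beta$ times its energy is at least $\phi-\epsilon$ per variable.

Pass to a subsequence on which $w$ is constant or tends to infinity. Let the integer $b$ grow slowly in the first case, and let $b=1$ in the second. With $W=w^b$ we then have

$$
W\to\infty,\qquad L/W\to\infty,\qquad K/b\to\infty.
$$

Choose $\lfloor K/b\rfloor$ disjoint blocks of $b$ coordinates, and call them *directions*. For a direction $(j_1,\dots,j_b)$, the *layer* of a node at $z$ is $\sum_l w^{l-1}z_{j_l}\in\mathbb Z_L$. Every layer contains $n/L$ variables.

Along an edge $e$ from a factor $a$ to a variable $i$, the layer increases by a uniform element of $\{0,\dots,W-1\}$, which we denote by $W\delta_e$. On a tree, define *heights* up to an additive constant by $h_i-h_a=\delta_e$. Let $S(s)$ be the set of variables of height less than $s$.

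#### Step 1: The local limit

Fix a geometry. Order the edges at each variable at random, and regard this order as part of $G$. The *environment* of a node is its tree of non-backtracking walks, marked with edge orders, tables, and positions.

The empirical law of the environments of the variables converges in probability. The limit is a Poisson Galton–Watson factor tree $T$ with root $o$, together with a uniform root position and independent uniform offsets on the edges. The law of $T$, including its tables and edge orders, does not depend on the geometry. The sizes of its balls have moments of all orders, which justifies the uses of dominated convergence below.

Draw $x\sim P_G$ and add its values to the marks. The empirical law remains tight because $\mathcal X$ is finite. Choose a subsequence of $N$ along which $n^{-1}\mathbb E\ln Z\to\phi$ and the pair (empirical law, $n^{-1}\ln Z$) converges in distribution, say to $(\mathsf P,\varphi)$. Then $\mathbb E\varphi=\phi$.

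For a realization of $\mathsf P$, let $\mathsf E$ denote its expectation, and let $\mu$ be the conditional law of the values given the environment. The corresponding limit of $U(x)/n$ is

$$
\mathcal U=\mathsf E\Big[c_0(x_o)+\frac1k\sum_{a\sim o}c_a(x_{\partial a})\Big].
$$

For sets of variables, $H(A\mid A')$ and $I(A;A'\mid A'')$ refer to their values under $\mu$. They are functions of the environment.

Sums over nodes and over edges, divided by $n$, have the limits

$$
\langle g(v)\rangle=\mathsf E\Big[g(o)+\frac1k\sum_{a\sim o}g(a)\Big],\qquad \langle g(e)\rangle_E=\mathsf E\sum_{e\ni o}g(e).
$$

Double counting in the finite graphs gives

$$
\Big\langle\sum_{e\ni v}g(e,v)\Big\rangle=\Big\langle\sum_{v\in e}g(e,v)\Big\rangle_E. \tag{3}
$$

In particular, moving the root reweights $\mathsf P$ only by a function of the environment. Hence $\mu$ does not depend on the choice of the root.

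Let $B_t(v)$ be the set of variables within distance $t$ of $v$. For $e=\{v,v'\}$, put $B_t(e)=B_t(v)\cap B_t(v')$. Define

$$
F_R=\langle H(B_R(v))\rangle-\langle H(B_R(e))\rangle_E.
$$

For a set $S$ of variables, write $S_t(\cdot)=S\cap B_t(\cdot)$ and

$$
\Gamma_v^R(S)=\sum_t\Big[\sum_{e\ni v}H\big(S_t(e)\mid S_{t-1}(e)\big)-H\big(S_t(v)\mid S_{t-1}(v)\big)\Big]. \tag{4}
$$

Here $t\in\{1,\dots,R\}$ is odd if $v$ is a factor and even if $v$ is a variable. For such $t$, the set $B_t(v)\setminus B_{t-1}(v)$ is the disjoint union of the sets $B_t(e)\setminus B_{t-1}(e)$. Thus every bracket in (4) is nonnegative.

The two ends of an edge use complementary values of $t$. If $V$ is the set of all variables, the chain rule and (3) therefore give

$$
\langle\Gamma_v^R(V)\rangle=\mathsf E\,H(o)-F_R. \tag{5}
$$

#### Step 2: Counting

**Lemma 1.** *The realization of $\mathsf P$ can be chosen so that, for all $R\ge1$ and all directions,*

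$$
\phi\le F_R-\beta\,\mathcal U, \tag{6}
$$

$$
\frac1W\sum_{j\ge W}\big\langle\Gamma_v^R(S(h_v-j/W))\big\rangle\le2\ln q\qquad\text{if }L\ge4RW. \tag{7}
$$

*Proof.* We may assume that $G$ has at most $2\alpha n$ factors. Regard $G$ as a matching of half-edges. Given the tables, the degrees, and the two end positions of each half-edge, the matching is uniform among the compatible ones.

Let the nodes forward these data along non-backtracking walks for $\ell>R$ rounds. What a node then knows is called its *type*. The type is a finite part of the environment, and exhausts it as $\ell\to\infty$.

Let $S$ consist of the variables in certain layers, and fix values on $S$. Fix a finite set $\Theta$ of types, and let $n_\theta$ count the nodes of type $\theta$. Let $\hat\Gamma_\theta$ be (4), computed from the empirical law of the values around those nodes. We claim that

$$
\mathbb E\Big[\exp\sum_{\theta\in\Theta}n_\theta\hat\Gamma_\theta\ \Big|\ \text{all types}\Big]\le n^C, \tag{8}
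$$

where $C$ depends neither on $N$ nor on the values.

To see this, forward the values on $S$ for $R$ more rounds, so that $v$ knows $S_t(v)$ after round $t$. A prescribed record of received messages occurs exactly when each half-edge is matched to one whose sent and received messages mirror its own. Hence, given the types and the rounds before $t$, the matching is uniform within each class of edges with equal records, independently over classes.

In round $t$, the messages sent within a class are therefore delivered by a uniform permutation. This is the same as drawing them independently from their empirical law and conditioning on an event of probability $n^{-O(1)}$. Only boundedly many classes and messages concern $\Theta$, so we may drop the conditioning at a polynomial cost.

Group the receivers with types in $\Theta$ by type and history. In a group $g$ of size $n_g$, the received tuples are now independent with a common product law $\pi_g$. If $\hat\pi_g$ is their empirical law, the method of types gives

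$$
\mathbb E\exp\sum_g n_gD(\hat\pi_g\|\pi_g)\le n^{O(1)}.
$$

Each factor of $\pi_g$ depends only on the type and on the history of one edge. Cross entropy is at least entropy, so the exponent is at least the $t$-th term of $\sum_\theta n_\theta\hat\Gamma_\theta$. Taking successive conditional expectations over the rounds proves (8).

The classes are independent, and the factors of a class lie in one layer. Thus (8) remains valid if we also condition on the edges of the factors in certain layers and let the values depend on these edges, provided that none of them meets a node with type in $\Theta$.

*Proof of (6).* Take $S=V$. Let $\hat H(x)$ be the sum, over the variable types in $\Theta$, of $n_\theta$ times the empirical entropy of their values, plus $\ln q$ for each remaining variable. The method of types gives $\sum_xe^{-\hat H(x)}\le n^{O(1)}$. By (8), the function

$$
Y(x)=\exp\Big(\sum_{\theta\in\Theta} n_\theta\hat\Gamma_\theta(x)-\hat H(x)\Big)
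$$

satisfies $\mathbb E\sum_xY(x)\le n^{O(1)}$. Apply Markov's inequality to $Y(x)/P_G(x)$ with $x\sim P_G$. It shows that whp

$$
\ln Z+\beta U(x)\le\hat H(x)-\sum_{\theta\in\Theta} n_\theta\hat\Gamma_\theta(x)+\sqrt n.
$$

Divide by $n$. Let $N\to\infty$, then let $\Theta$ exhaust the types, and finally let $\ell\to\infty$. Martingale convergence, Fatou's lemma, and (5) give $\varphi+\beta\,\mathcal U\le F_R$ almost surely.

*Proof of (7).* Fix a layer $s$, and let $S$ consist of the variables in layers $s-RW,\dots,s-1$. Call the factors in layers $s,\dots,s+RW$ *inner*. Call the variables in layers $s,\dots,s+W-1$ and $s+RW+1,\dots,s+RW+W$ the *boundary*.

Given the boundary values, the Gibbs law on $S$ does not depend on the inner factors. We can therefore generate $x_S$ as a function of the boundary values, the non-inner factors, and an independent random number. Once the last two are fixed, there are at most $q^{2Wn/L}$ candidates for $x_S$.

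Let $\Theta$ contain only types from layers $s+W,\dots,s+RW$. All edges at such nodes belong to inner factors. By (8) and a union bound over the candidates, whp

$$
\sum_{\theta\in\Theta}n_\theta\hat\Gamma_\theta\le\frac{2Wn}{L}\ln q+\sqrt n.
$$

For a node $v$ in layer $s+j$ with $W\le j\le RW$, the set $S$ coincides with $S(h_v-j/W)$ inside $B_R(v)$. The terms of (7) with $j>RW$ vanish. Summing over $s\in\mathbb Z_L$ and taking the same limits proves (7) almost surely.

Since $\mathbb E\varphi=\phi$, some realization satisfies all these inequalities and has $\varphi\ge\phi$. ∎

#### Step 3: A homogeneous direction

This step is where the large dimension is needed. Given $T$, the arrays $\delta^1,\delta^2,\dots$ belonging to the different directions are independent. If a function $\zeta$ of the environment takes at most $M$ values for each $T$, then

$$
\sum_j I(\zeta;\delta^j\mid T)\le\ln M.
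$$

The mutual information here refers to the law of the environment.

Given $r$, choose $r'$ with $\Pr(|B_r(o)|>r')\le1/r$. If $|B_r(o)|\le r'$, let $\zeta$ be a point of a finite net that approximates the marginal of $\mu$ on $B_r(o)$ within total variation $1/r$. Otherwise let $\zeta$ be blank. Then $M$ depends only on $r$ and the model.

Let $r\to\infty$ so slowly along the sequence of geometries that $\ln M=o(K/b)$. In each geometry we can now select a direction such that $I(\zeta;\delta\mid T)\to0$.

Pass to a subsequence on which $(T,\mu,\delta)$ converges in law, with $\mu$ represented by its finite marginals. By Pinsker's inequality, the limit has the following property:

$$
\text{given }(T,\mu),\text{ the }\delta_e\text{ are independent and uniform on }[0,1]. \tag{9}
$$

Identity (3) persists, and $F_R$ and $\mathcal U$ converge. In the limit, height differences between distinct nodes have densities. The summands in (7) are therefore almost surely continuous, and we obtain

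$$
\int_1^\infty\big\langle\Gamma_v^R(S(h_v-s))\big\rangle\,ds\le2\ln q\qquad\text{for every }R. \tag{10}
$$

#### Step 4: A conservation law

**Lemma 2.** *In the limit, $\mathsf E\,H(o\mid S(h_o))\le F_r$ for every $r\ge1$.*

*Proof.* Abbreviate $B_v=B_r(v)$ and $B_e=B_r(e)$. For finite $A$, the function $s\mapsto H(A\mid S(s))$ is nonincreasing and vanishes for large $s$. Let $H^*(A)$ be its limit as $s\to-\infty$, and put

$$
F^*=\langle H^*(B_v)\rangle-\langle H^*(B_e)\rangle_E.
$$

We show that $F_r\ge F^*\ge\mathsf E\,H(o\mid S(h_o))$.

*First inequality.* Let $v\notin S$. With $t$ ranging as in (4), define

$$
I_S(e,v)=\sum_t I\big(B_e;S_t(e)\mid S_{t-1}(e)\big)\ge0.
$$

The chain rule gives $\sum_{v\in e}I_S(e,v)=I(B_e;S_R(e))$. Subadditivity and $B_e\subset B_v$ give

$$
H\big(S_t(v)\mid S_{t-1}(v)\cup B_v\big)\le\sum_{e\ni v}H\big(S_t(e)\mid S_{t-1}(e)\cup B_e\big).
$$

Combining this with (4), we find

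$$
I(B_v;S)\ge I(B_v;S_R(v))\ge\sum_{e\ni v}I_S(e,v)-\Gamma_v^R(S).
$$

Take $S=S(s)$ and integrate over $s\in[h_v-1-\Lambda,h_v-1]$. If $a$ is the factor of an edge, the intervals of both its ends contain $[h_a-\Lambda,h_a-1]$. Hence (3) and (10) yield

$$
\int_1^{1+\Lambda}\big\langle I(B_v;S(h_v-s))\big\rangle\,ds+2\ln q\ \ge\ \int_1^\Lambda\big\langle I\big(B_e;S(h_a-s)\cap B_R(e)\big)\big\rangle_E\,ds.
$$

Let $R\to\infty$, divide by $\Lambda$, and let $\Lambda\to\infty$. The result is

$$
\langle H(B_v)-H^*(B_v)\rangle\ge\langle H(B_e)-H^*(B_e)\rangle_E,
$$

which says that $F_r\ge F^*$.

*Second inequality.* Fix $\eta>0$ and put $\Sigma(s)=S(s+\eta)\setminus S(s)$. Telescoping gives

$$
H^*(A)=\frac1\eta\int_{\mathbb R}I\big(A;\Sigma(s)\mid S(s)\big)\,ds. \tag{11}
$$

Let $T(e,v)$ be the component of $T-e$ that does not contain $v$. For an arbitrary height function $h$, define

$$
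J(e,v;h)=\frac1\eta\int_{\mathbb R}I\big(B_e;\Sigma(s)\cap T(e,v)\mid S(s)\big)\,ds.
$$

By (11), $0\le J(e,v;h)\le H(B_e)$. Let $\bar J(e,v)$ be its mean under (9), given $(T,\mu)$.

Let $e_1,\dots,e_d$ be the edges at $v$. Split $T$ into $T_0=\{v\}$ and the pieces $T_j=T(e_j,v)$. Expand (11) for $A=B_v$ by the chain rule over these pieces, in this order.

If $v$ is a variable, $T_0$ contributes

$$
\frac1\eta\int_{h_v-\eta}^{h_v}H(v\mid S(s))\,ds\ge H(v\mid S(h_v)).
$$

For $j\ge1$, the conditioning set is $S(s)\cup\big(\Sigma(s)\cap(T_0\cup\dots\cup T_{j-1})\big)$. This is exactly $S(s)$ for the height function $h^{(j)}$ obtained by lowering $T_0,\dots,T_{j-1}$ by $\eta$. Since $B_{e_j}\subset B_v$, the piece $T_j$ contributes at least $J(e_j,v;h^{(j)})$.

The lowering shifts at most $d$ of the $\delta_e$, each by $\pm\eta$. By (9), it changes their joint law by at most $d\eta$ in total variation. Averaging over $\delta$ therefore gives

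$$
\mathsf E_\delta H^*(B_v)\ge\mathbf 1_{\{v\in V\}}\,\mathsf E_\delta H(v\mid S(h_v))+\sum_{e\ni v}\bar J(e,v)-d^2\eta\,H(B_v).
$$

The same expansion over the two sides of an edge gives

$$
\mathsf E_\delta H^*(B_e)\le\sum_{v\in e}\bar J(e,v)+\eta\,H(B_e).
$$

Take averages and subtract. The terms $\bar J$ cancel by (3). Letting $\eta\to0$ completes the proof. ∎

#### Step 5: From entropy to message passing

Consider a locally finite factor tree, a law $\mu$ on its values, and a radius $r\ge1$. Assign each variable to one of finitely many rounds. Call a variable *active* if no other variable within distance $2r$ has the same round.

Let $A_v$ and $A_e$ be the sets of active variables in $B_r(v)$ and $B_r(e)$. A superscript $<u$ restricts a set to the rounds before that of $u$. Let $e(v,u)$ be the first edge on the path from $v$ to $u$, and put

$$
\Delta_v=\sum_{u\in A_v\setminus\{v\}}\Big[H\big(u\mid A_{e(v,u)}^{<u}\big)-H\big(u\mid A_v^{<u}\big)\Big]\ge0.
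$$

**Lemma 3.** *There is a randomized message-passing protocol with finitely many steps and the following properties. Each node $v$ starts alive and may die. While alive, it holds a view, namely a value for each variable of $A_v$ whose round has been processed.*

1. *After each round, the views of adjacent living nodes agree on their common variables.*
2. *After each round, $v$ is alive with view $y$ with probability at most $\mu(y)$.*
3. *At the start of its round, a living active variable draws its own value from $\mu$ conditioned on its view, using fresh randomness.*
4. *The probability $p_v$ that $v$ ever dies is at most $\sqrt{8\Delta_v}$.*

*Proof.* In the round of an active variable $u$, symbols travel outward from $u$, one edge per step. One symbol crosses each edge $e$ with $u\in A_e$. No node handles two variables in the same round.

Fix $v$, and list $A_v$ as $u_1,\dots,u_m$ in the order of rounds. Let $P$ be the marginal of $\mu$ on $A_v$. Define a second law $P'$ sequentially. If $u_j=v$, then $y_j$ follows $\mu$ conditioned on all earlier values. Otherwise $y_j$ follows $\mu$ conditioned only on the values in $A_{e(v,u_j)}^{<u_j}$. Conditional laws on null events are chosen arbitrarily throughout.

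The chain rule gives $D(P\|P')=\Delta_v$. Put

$$
M_j=\frac{P(y_{\le j})}{P'(y_{\le j})},\qquad M_j^*=\min\{1,M_1,\dots,M_j\},\qquad f_j(y_{\le j})=P'(y_{\le j})M_j^*\le P(y_{\le j}).
$$

The rule of $v$ is as follows.

- A living node receives or draws $y_j$. It then stays alive with probability $M_j^*/M_{j-1}^*$. If it does, it forwards $y_j$ unchanged.
- Suppose that a dead node must send a symbol for $u_j$ across $e$, and that the earlier symbols on $e$ form the record $\tau$. It sends $y$ with probability proportional to $\mu(\tau,y)-f_j^e(\tau,y)$. Here $f_j^e$ is the marginal of $f_j$ on $A_e^{<u_j}\cup\{u_j\}$, so these weights are nonnegative.

We prove two claims by induction over the steps. First, the record of every edge has exactly the law $\mu$. Second, after processing $u_j$, the node $v$ is alive with view $y_{\le j}$ with probability $f_j(y_{\le j})$.

Suppose that $v$ receives a symbol across $e$. The event that $e$ has a given earlier record is an intersection of two events, each depending on the private randomness of one side of $e$. The two sides are thus independent given that record. By the first claim, the new symbol follows $\mu$ conditioned on the record, even given the state of $v$. This is the transition of $P'$, so the second claim is preserved. It is also preserved when $v$ draws its own value.

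Suppose next that $v$ sends a symbol across $e$. It is alive and produces $(\tau,y)$ with probability $f_j^e(\tau,y)$. It is dead with record $\tau$ with probability $\mu(\tau)-\sum_yf_j^e(\tau,y)$. The rule for dead nodes supplies exactly the missing mass, so the first claim is preserved.

Properties 1–3 follow. Finally, $(M_j)$ is a martingale of mean one under $P'$, and $(1-t)_+^2\le2(t\ln t-t+1)$ for $t\ge0$. Doob's inequality gives

$$
p_v=\mathbb E_{P'}\max_j(1-M_j)_+\le2\big(\mathbb E_{P'}(1-M_m)_+^2\big)^{1/2}\le\sqrt{8D(P\|P')}.\qquad∎
$$

#### Step 6: The algorithm

First consider the limit of Step 3, with all variables regarded as active and ordered by height. Put

$$
\sigma_r=\mathsf E\,H\big(o\mid S(h_o)\cap B_r(o)\big).
$$

By the chain rule, the positive terms of $\Delta$ at the two ends of an edge $e$ add up to $H(B_r(e))$. The terms subtracted at $v$ add up to $H(B_r(v))$, less the term of $v$ itself. Hence (3) gives

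$$
\langle\Delta_v\rangle=\sigma_r-F_r.
$$

Martingale convergence gives $\sigma_r\downarrow\mathsf E\,H(o\mid S(h_o))$. Lemma 2 now implies

$$
0\le\sigma_r-F_r\to0\qquad(r\to\infty). \tag{12}
$$

Fix $r$ and return to the sequence of geometries. Run the protocol of Lemma 3 on the tree of Step 1, using the layers $0,\dots,L-1$ as rounds. A variable outputs the value that it drew, or a fixed symbol if it drew none.

Since $W\to\infty$ and $L/W\to\infty$, all variables in $B_r(v)$ are active and ordered by height with probability tending to one. Thus $\langle\Delta_v\rangle\to\sigma_r-F_r$ and $\mathsf E\,H(o\mid A_o^{<o})\to\sigma_r$.

By property 2, the final view of a node can be coupled with a sample from $\mu$ so that they agree whenever the node survives. By property 1, the view of a factor agrees with the outputs of its arguments if these are active and all the nodes involved survive. The mean energy per variable is therefore at most

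$$
\mathcal U+2\langle(1+\deg v)\,p_v\rangle+o(1).
$$

By properties 2 and 3, the draw at the root has mean entropy at least $\sigma_r-\mathsf E\,p_o\ln q-o(1)$. Apply property 4, the Cauchy–Schwarz inequality, $\sigma_r\ge F_r$, and (6). They show that

$$
(\text{entropy of the draws})-\beta\,(\text{energy})\ \ge\ \phi-C\sqrt{\sigma_r-F_r}-o(1)
$$

per variable, where $C$ depends only on the model and $\beta$. By (12), we can choose $r$, and then a geometry, so that the right side is at least $\phi-\epsilon/2$.

It remains to run this protocol on $G$. The rule of a node is a finite list of transition probabilities, each a measurable function of its environment. The schedule and the format of this list are determined within distance $3r$. Replace each probability by its conditional expectation given the environment up to depth $\ell>3r$. The new rules define a local algorithm.

Apply the chain rule to the outputs in the order of rounds, and condition further on all earlier randomness. This shows that $H(Q_G)$ is at least the sum of the mean entropies of the draws. That sum and the energy are sums of local functions. Divided by $n$, their expectations converge to the tree values as $N\to\infty$.

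As $\ell\to\infty$, the new rules converge almost surely to the old ones. Each tree value at the root depends continuously on finitely many rules. A large $\ell$ therefore loses at most $\epsilon/2$ more, and (2) gives (1). ∎

### 4.2 Proof of Theorem 3

**The model.** Let the CSP have alphabet $\mathcal Y$ and arity $k$. Put

$$
B=(13K)^K,\qquad \rho=2^{-K-4}\nu,\qquad \xi=\frac{\rho}{12kB},\qquad \eta=\frac\xi K,
$$

$$
\gamma=4^{-K-1}\rho\alpha,\qquad \kappa=\min\Big\{\rho,\frac{\gamma\eta^K}{4\alpha}\Big\},\qquad \alpha'=2\alpha\min\{w,1/\eta\}^K.
$$

Then $C_K=2^{K+1}B$ and $\kappa\alpha'\le\gamma/2$.

The new model has density $\alpha'$ and $c_0=0$. Each variable holds a value $y\in\mathcal Y$ and a flag in $\{0,1\}$. A factor has $k$ *main* arguments, $k'$ *sensor* arguments, and a table $c$ drawn from the CSP. If $\hat f$ is the mean flag of its sensors, its cost is

$$
\mathbf 1\{\hat f\ge1-5\xi\}\,c(y_1,\dots,y_k)-\rho\,\mathbf 1\{\hat f\ge1-2\xi\}. \tag{13}
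$$

The factor is *enforced* if the first indicator is one, and *rewarded* if the second is one. We shall choose $k'$ independently of $w$ and $L$. Only $\alpha'$ then depends on $w$. It takes finitely many values, and is constant for $w\ge1/\eta$.

**Cells.** Put $m=\lceil\eta w\rceil$. A *cell* is any translate of $\{0,\dots,m-1\}^K$. The mean number of factors in a cell is $\lambda=\alpha'Nm^K$, and

$$
2\alpha Nw^K\le\lambda\le2^{K+1}\alpha Nw^K.
$$

Let $f(z)$ be the mean flag in the window of $z$. Within a cell it varies by at most $K(m-1)/w\le\xi$. Call a factor at $z$ *accurate* if $|\hat f-f(z)|\le\xi$.

For fixed flags, Hoeffding's inequality shows that the number of inaccurate factors in a cell is Poisson with mean at most $2e^{-2k'\xi^2}\lambda$. For large $k'$, it exceeds $\kappa\lambda$ with probability at most $(2e^{1-2k'\xi^2}/\kappa)^{\kappa\lambda}$. Only $2^KNw^K$ flags can affect the cell. A union bound over their values shows that, for a large constant $k'$, whp:

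$$
\text{every cell has at most }2\lambda\text{ factors, and at most }\kappa\lambda\text{ inaccurate ones under any assignment.} \tag{14}
$$

Each factor lies in $m^K$ of the $L^K$ cells. Under (14), the total number of inaccurate factors is thus at most $\kappa\alpha'n\le\gamma n/2$.

**Part 1.** Place $\lfloor L/2w\rfloor^K\ge(L/4w)^K$ cubes of side $w$ on a grid of spacing $2w$. Set the flags to one exactly on these cubes. A window meets at most one cube. If it is displaced by $u$ from that cube, then $f(z)=\prod_j(1-|u_j|/w)$.

Each cube has at least $m^K$ positions with $f(z)\ge1-\xi$. Accurate factors at these positions are rewarded.

An accurate factor is enforced only if $f(z)\ge1-6\xi$. This requires $|u_j|\le6Km$ for all $j$, which leaves at most $Bm^K$ positions per cube. Among the factors at such positions, at most $6k\xi B\lambda=\rho\lambda/2$ on average have a main argument outside the cube. The others form an uncoupled instance on the cube, with density at most $B\lambda/(Nw^K)\le C_K\alpha$. Choose the values $y$ to satisfy all but $o(N)$ of them.

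Apart from the inaccurate factors, each cube contributes at most

$$
-\rho\lambda/2+o(N)\le-\rho\alpha Nw^K+o(N).
$$

The sum over the cubes is at most $-4\gamma n+o(n)$. Each inaccurate factor adds at most $2$, so these add at most $\gamma n$. This proves Part 1.

**Part 2.** Let $U_C$ be the total cost of the factors in a cell $C$. Call $C$ *good* for an assignment if $U_C<-\kappa\lambda$. The average of $U_C/\lambda$ over all cells is $U/(\alpha'n)$. If $U\le-2\gamma n$, this average is at most $-4\kappa$. Under (14) we have $U_C/\lambda\ge-2\rho\ge-1$, so at least a fraction $\kappa$ of the cells are good.

A good cell contains an accurate rewarded factor, since otherwise $U_C\ge-\rho\kappa\lambda$. Every accurate factor of that cell then has $\hat f\ge1-5\xi$ and is enforced. Because $U_C<0$, at most $2\rho\lambda$ of them are violated. Including the inaccurate factors, the values $y$ violate at most $3\rho\lambda$ of the constraints in the cell.

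The *core* of a cell is the intersection of its windows. It contains

$$
n_1=N(w-m+1)^K\ge(1-\xi)Nw^K
$$

variables. A factor of the cell has all its main arguments in the core with probability at least $1-k\xi\ge1/2$. Given this event, they are independent and uniform on the core. After independent thinning, such factors form an uncoupled instance with $n_1$ variables and density exactly $\alpha$. We call it the *embedded instance*. In a good cell it has at most $3\rho\lambda\le\nu\alpha n_1$ violated constraints.

Now let an uncoupled instance be given. Choose a uniform cell, use the given instance as its embedded instance, generate everything else afresh, and list the factors in random order. The coupled instance has the correct law whichever cell was chosen, so it is independent of that choice. Run the algorithm and return the values $y$ on the core. The chosen cell is good, and (14) holds, with probability at least $\kappa p-o(1)$. ∎

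### 4.3 Proof of Theorem 1

Suppose first that $K\to\infty$. We have $\ln Z\ge-\beta\min U$ and $H(Q_G)\le n\ln q$. By (2) and Theorem 2 with $\epsilon=1$, the gap is eventually at most $(1+\ln q)/\beta$. Since $\beta$ is arbitrary, the sequence is universal.

Otherwise, pass to a subsequence with constant $K$. We apply Theorem 3 to the equations $y_1+\dots+y_k=b$ over $\mathbb F_2$ with uniform right-hand sides. Take $\alpha=1/(2C_K)$ and $\nu=1/20$. Let $h_2$ be the binary entropy function. Choose $\tau\in(0,1/8)$ with $h_2(4\tau)<\alpha/32$, and then $k\ge2$ with $(1-\tau)^k\le1/4$.

We first check that the density $C_K\alpha=1/2$ is satisfiable. Take $M\le n/2$ equations, and write $u_y=1-2|y|/n$, where $|y|$ is the Hamming weight. The expected number of sets of rows with sum zero is

$$
2^{-n}\sum_{y\in\mathbb F_2^n}(1+u_y^k)^M\le2^{-n}\sum_ye^{nu_y^2/2}\le n+1.
$$

Thus at most $\log_2(n+1)$ rows are redundant on average. Deleting them leaves a solvable system. The Poisson fluctuation of $M$ costs only $o(n)$ further equations.

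Pass to a further subsequence on which Theorem 3 supplies a single model. We claim that no local algorithm has limiting energy below $-2\gamma$. Together with Part 1, this gives $\mathrm{gap}\ge\gamma$ and completes the proof.

Suppose that such an algorithm exists. By the law of large numbers for local functions, each $U_C/\lambda$ converges in probability to a constant. The average of these constants is at most $-4\kappa$, so some fixed cell is good whp. Write its embedded instance as $Ay=b$, with $M=(\alpha+o(1))n_1$ equations. Whp the output violates at most $(1/20+o(1))M$ of them.

If $\tau n_1/2\le|d|\le\tau n_1$, each entry of $Ad$ equals one with probability at least $3/8$. Hoeffding's inequality gives $\Pr(|Ad|\le M/4)\le e^{-M/32}$. By a union bound, whp

$$
|Ad|>M/4\qquad\text{whenever }\tau n_1/2\le|d|\le\tau n_1. \tag{15}
$$

Split the equations into $8J$ groups of nearly equal size. Redraw their right-hand sides one group at a time, keeping everything else fixed, including the labels used by the algorithm. Let $y^0,\dots,y^{8J}$ be the successive outputs on the core. Every intermediate instance has the original law, so whp all these outputs obey the above bound on violations.

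Redrawing a group affects only the outputs within a fixed distance of it. The sum of the squared sizes of the balls of that radius is $O(n)$ whp. By the Cauchy–Schwarz inequality, a large constant $J$ ensures that $|y^{t+1}-y^t|\le\tau n_1/2$ for all $t$.

For $0\le t-s\le J$, we have

$$
|A(y^t-y^s)|\le\Big(\frac1{10}+\frac18+o(1)\Big)M<\frac M4.
$$

As $t$ increases from $s$ to $s+J$, the distance $|y^t-y^s|$ can neither enter the interval in (15) nor jump over it. It therefore stays below $\tau n_1/2$. Eight applications give $|y^{8J}-y^0|\le4\tau n_1$.

The final right-hand side is independent of $A$ and $y^0$. A fixed vector violates at most $M/16$ of the final equations with probability at most $e^{-M/32}$. There are at most $e^{h_2(4\tau)n_1}$ vectors within distance $4\tau n_1$ of $y^0$, so whp none of them does. This contradicts the bound on the violations of $y^{8J}$. ∎

Does each individual model already saturate in some finite dimension? The theorems leave this open, because the models in Theorem 3 depend on $K$. A quantitative version of Steps 3 and 4 would also give a rate at which the gap closes.
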